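# Ghost Structures in Structure-aware Filtering: A Sharp Repulsion Threshold for Separated Clusters and Homogeneous Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structure-aware filtering (SAF) denoises data by mean shift with a repulsion of strength $\mu$. For Gaussian noise of variance $\sigma^2$ and Gaussian kernels of bandwidth $h$, Wu et al. proved that the continuous SAF flow recovers one hyperplane if $\mu<a:=h^2/(\sigma^2+h^2)$. We show that this criterion fails for two hyperplanes, and that the sharp replacement is $\mu<a^2$. Below $a^2$, the flow contracts every sufficiently separated Gaussian mixture to one point per component, and our separation bound has the optimal order in the dimension. At small noise and bandwidth, it also contracts uniform data on finitely many orbits of a compact group, such as concentric spheres, to one thin manifold per orbit. For $a^2<\mu<a$, in the same limit, every single orbit other than a point produces a *ghost*: a positive, possibly very small, mass that stays away from the data forever. Widening the repulsion kernel to variance $\sigma^2+h^2$ restores the range $\mu<a$ for these data, and no narrower Gaussian does.

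**Index Terms**—Data consolidation, mean shift, repulsion, spurious clusters, manifold denoising, lower bounds.

## 1 Introduction

We determine how much repulsion structure-aware filtering (SAF) [1] tolerates when the data consists of separated clusters or lies on a homogeneous curved manifold. SAF moves each point along the mean shift vector of the input, minus $\mu$ times that of the current output. Theorem 1 of Wu et al. [1] shows that the resulting flow removes Gaussian noise from a point or a hyperplane if

$$\sigma^2<\Big(\frac1\mu-1\Big)h^2. \tag{1}$$

They use this inequality to choose parameters, and leave a proof for non-linear structures open.

Such structures have a feature that a hyperplane lacks: a medial axis, where the nearest data point jumps. Both terms of SAF change direction there. Attraction drives mass away from the axis, and repulsion drives it back. Attraction sees the data blurred by the noise and the kernel. Once the output has become thin, repulsion sees it blurred by the kernel alone, and so changes direction more abruptly. The weaker force can then dominate close to the axis and trap the mass that is still there.

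We call a positive fraction of the input that stays a fixed distance from the data forever a *ghost*. The condition that prevents ghosts turns out to be

$$\sigma^2<\Big(\frac1{\sqrt\mu}-1\Big)h^2. \tag{2}$$

For $\sigma=0.15$ and $h=0.1$, the values in Figure 6 of [1], inequality (1) allows $\mu<0.31$ and inequality (2) allows $\mu<0.095$.

All our theorems concern the continuous flow with isotropic Gaussian kernels and Gaussian noise, which is the model analyzed in [1]. In summary, we prove the following.

- Under (2), no mass is trapped far from any compactly supported data, provided the output keeps covering the data (Theorem 1).
- No covering assumption is needed for well-separated clusters (Theorem 2), or for uniform data on group orbits at small noise and bandwidth (Theorem 3). In both cases the entire output converges to the right number of thin structures.
- Condition (2) is sharp. If (1) holds and (2) is strictly reversed, every single orbit other than a point has a ghost at small noise and bandwidth (Theorem 4).
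- The separation in Theorem 2 is necessary up to an absolute factor and a logarithmic term (Theorem 5). Condition (1) is insufficient for *every* configuration of two or more clusters (Theorem 6).

## 2 Related Work

SAF builds on mean shift [2] and locally optimal projection [3]. Faigenbaum-Golovin and Levin [4] prove convergence to a stationary point, and an approximation order, for a manifold version of locally optimal projection.

Without repulsion, points climb a fixed landscape. Zhou et al. [5] show that almost every trajectory of a multiscale Gaussian ascent ends near the data manifold. They combine attraction in a tube with an assumed trace condition at the critical points outside it. We divide the problem in a similar way. However, our field depends on the evolving output, and we derive the instability outside the tube from the parameters.

Drifting models [6] use the SAF field with $\mu=1$. Gretton et al. [7] examine a failure mode on two atoms. Stéphanovitch and Aamari [8] prove local convergence of a multiscale variant near uniform and Gaussian targets. Balasubramanian [9] bounds time-averaged velocities using the divergence weighted by the smoothed data density. We use the square of that density, which gives a pointwise inequality. Deducing almost-everywhere convergence from a weighted divergence is Rantzer's idea [10]. We know of no earlier global convergence theorem for SAF on non-flat data, and of no earlier appearance of (2).

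Gaussian mixtures can have extra modes, for example at the center of a regular simplex [11], [12]. We borrow this configuration and the word "ghost" from that literature. Those modes disappear when the components move apart. The ghosts of Theorems 4 and 6 are created by repulsion and persist at arbitrarily large separation.

## 3 Method

We first express SAF through Gaussian-weighted means (Section 3.1). We then analyze it away from the data and near the data, and combine the two for clusters and for curved manifolds (Section 3.2). The lower bounds follow in Section 4.

### 3.1 The SAF Flow

Let $P$ be a probability measure with compact support $M\subset\mathbb R^n$, and let $d(z)$ be the distance from $z$ to $M$. Balls $B(z,r)$ are closed. The input, which is also the initial output, is $\rho_0=P*N(0,\sigma^2I)$ with $\sigma>0$. We give the repulsion kernel its own bandwidth $\ell$ and write

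$$s=\sigma^2+h^2,\qquad a=\frac{h^2}{s},\qquad \lambda=\frac{\ell^2}{s},\qquad \kappa=1-\frac\mu a,\qquad \gamma=1-\frac{\mu}{a\lambda}.$$

Throughout, $0<\lambda\le1$ and $0<\mu<a$. The last inequality is (1), so $\kappa>0$, and $\gamma\le\kappa$. Our threshold is $\mu<a\lambda$, or $\gamma>0$. For $\ell=h$, as in [1], we have $\lambda=a$ and the threshold is (2).

Given a probability measure $\nu$, a variance $\omega$ and a point $z$, reweight $\nu(dx)$ by $e^{-|x-z|^2/2\omega}$ and normalize. Let $m_\nu(z)$ and $\Sigma_\nu(z)$ be the mean and covariance of the result, and let $D_\nu(z)$ be its mean of $|x-z|^2$. We use $\omega=s$ for $P$ and $\omega=\lambda s$ for output measures. With $F=P*N(0,sI)$, the mean shift vector of the input is $h^2\nabla\log F=a(m_P-z)$. The SAF velocity is therefore

$$v[\rho](z)=a\big(m_P(z)-z\big)-\mu\big(m_\rho(z)-z\big). \tag{3}$$

The flow is the continuous family of maps with $X_0=\mathrm{id}$ and $\partial_tX_t=v[\rho_t](X_t)$, where $\rho_t$ is the image of $\rho_0$ under $X_t$.

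We use two elementary facts:

$$\nabla m_\nu=\Sigma_\nu/\omega\succeq0, \tag{4}$$

$$|m_\nu(z)-z|^2\le D_\nu(z)\le r^2+2\omega\log\frac1{\nu(B(z,r))}\qquad(r>0). \tag{5}$$

Differentiation gives (4). For (5), put $Z=\int e^{-|x-z|^2/2\omega}\nu(dx)$. The relative entropy of the reweighted measure with respect to $\nu$ is $-D_\nu/2\omega-\log Z\ge0$, and $Z\ge e^{-r^2/2\omega}\nu(B(z,r))$. Note also that weak convergence of $\rho$ implies locally uniform convergence of $v[\rho]$.

**Lemma 1.** *The flow exists for all $t\ge0$, is unique, and consists of diffeomorphisms of $\mathbb R^n$.*

*Proof.* Fix a finite time interval. By (4), $\nabla v\preceq a\,\mathrm{diam}(M)^2I/s$, so the maps $X_t$ are uniformly Lipschitz. A ball of bounded radius around $X_t(0)$ thus has mass at least $\rho_0(B(0,1))$. By (5) and Gronwall's inequality,

$$|v[\rho_t](z)|\le C(1+|z|),\qquad |X_t(u)|\le C(1+|u|).$$

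The same bounds hold if $\rho_t$ is frozen on short time steps, so the Arzelà–Ascoli theorem gives existence. A spatially smooth field of linear growth generates diffeomorphisms.

Let $X,X'$ be two solutions and $\xi=X'-X$. Differentiate the velocity along $X+\tau\xi$, $0\le\tau\le1$. Let $\rho$ be the corresponding output, and $z,x$ the images of $u,u'$. The derivative is

$$\nabla v(z)\,\xi(u)-\mu\int k(z,x)\Big[I+\frac{(x-m_\rho(z))(z-x)^T}{\ell^2}\Big]\xi(u')\,\rho_0(du'),$$

where $k(z,x)=e^{-|z-x|^2/2\ell^2}/\int e^{-|z-y|^2/2\ell^2}\rho(dy)$. The bracket has norm at most $C(1+|x|)(1+|z-x|)^2$. For $z$ in a unit cube $Q$, the denominator of $k$ is at least $c\rho(Q)$. Summing over cubes, as is done for normalized alignment models [13], gives $\int k(z,x)(1+|z-x|)^2\rho(dz)\le C$.

Hence $J=\int|\xi|\,d\rho_0$ satisfies, for every $R\ge1$,

$$J'\le C\int(1+|u|)\,|\xi|\,d\rho_0\le CRJ+Ce^{-cR^2}.$$

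Apply Gronwall's inequality and let $R\to\infty$ to get $J=0$. □

By uniqueness, the flow inherits the symmetries of $P$. If $P$ is a product over orthogonal subspaces, so is the flow. As in [1], one may add a factor $\mathbb R^m$ with uniform density, along which the velocity vanishes. Results on points therefore also describe parallel hyperplanes of any codimension.

### 3.2 Theoretical Analysis

#### 3.2.1 Away from the Data

Below the threshold, the flow expands a fixed finite measure wherever it is far from the data.

**Theorem 1.** *Let $\mu<a\lambda$. Suppose that $\rho_t(B(y,\delta))\ge q>0$ for all $y\in M$ and $t\ge T$. Put*

$$d_*=\max\Big\{\frac{4\delta}\gamma,\ \sqrt{\frac{4s\,(\kappa n+2\log(1/q))}{\gamma}}\Big\}.$$

*Then the set of $u$ with $d(X_t(u))\ge d_*$ for all large $t$ has measure zero.*

*Proof.* Write $\alpha=m_P-z$ and $\beta=m_{\rho_t}-z$. By (4),

$$s\operatorname{div}v=a(D_P-|\alpha|^2)-\frac\mu\lambda(D_{\rho_t}-|\beta|^2)-a\kappa ns.$$

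Also $s\,v\cdot\nabla\log F^2=2a|\alpha|^2-2\mu\,\alpha\cdot\beta$. Adding and completing the square gives

$$\frac{s\operatorname{div}(F^2v)}{F^2}=a\big[D_P-(1-\gamma)D_{\rho_t}-\kappa ns\big]+(a-\mu\lambda)|\alpha|^2+\frac\mu\lambda|\beta-\lambda\alpha|^2. \tag{6}$$

The last two terms are nonnegative. Let $t\ge T$ and $d=d(z)\ge d_*$. Then $D_P\ge d^2$, and (5) gives $D_{\rho_t}\le(d+\delta)^2+2s\log(1/q)$. Since $\delta\le\gamma d/4$ and $(1-\gamma)(1+\gamma/4)^2\le1-\gamma/2$, the right side of (6) is at least

$$a\big[\gamma d^2/2-2s\log(1/q)-\kappa ns\big]\ge a\gamma d_*^2/4.$$

By Liouville's formula, $F^2(X_t(u))\det\nabla X_t(u)$ tends to infinity for every $u$ in the set under consideration. Its integral over all $u$ is the constant $\int F^2<\infty$. By Fatou's lemma, the set is null. □

#### 3.2.2 Near the Data

From now on the data is *homogeneous*:

$$P=\sum_{i=1}^K\pi_i\,\mathcal O(p_i),\qquad \pi_i>0.$$

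Here $G$ is a closed subgroup of $O(n)$, $\mathcal O(x)$ is the uniform probability measure on the orbit $Gx$, and the orbits $M_i=Gp_i$ are distinct. The trivial group gives arbitrary finite sets. Other examples are concentric spheres, flat tori and Stiefel manifolds.

Let $d_G(z,z')=\min_g|z-gz'|$, and call $z,z'$ *aligned* if $|z-z'|=d_G(z,z')$. Let $N_i(r)$ be the closed $r$-neighborhood of $M_i$. Call $x=(x_1,\dots,x_K)$ *admissible* if each $x_i$ lies in $N_i(r)$ and has stabilizer conjugate to that of $p_i$. Put $\|x\|=\max_i|x_i|$. For probability weights $w_i\ge\pi_i/2$, define

$$\rho^x=\sum_jw_j\mathcal O(x_j),\qquad \beta_i(x)=m_{\rho^x}(x_i)-x_i.$$

We will verify the following conditions for suitable $r,\varepsilon,\delta>0$.

- **(H1)** The sets $N_i(3r)$ are disjoint. Each $z\in N_i(3r)$ has a unique nearest point $\Pi(z)\in M_i$, and $|m_P(z)-\Pi(z)|\le\varepsilon$.
- **(H2)** Aligned $z,z'\in N_i(3r)$ satisfy $(z-z')\cdot(m_P(z)-m_P(z'))\le\frac\kappa2|z-z'|^2$.
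- **(H3)** We have $\delta^2\ge2n\sigma^2$ and $\varepsilon+\eta<r$, where $\eta^2=4\delta^2+2s\log(1/q)$. Here $q$ is $\pi_{\min}/2$ times the Haar probability that $\|g-I\|\le\delta/(r+\|p\|)$.
- **(H4)** For all such weights, admissible $x,x'$ with every pair $x_j,x_j'$ aligned satisfy $|\beta_i(x)-\beta_i(x')|\le\frac14\|x-x'\|$.

Let $x_i(t)=X_t(p_i)$. Let $A_i$ be the set of $u$ with $d_G(X_t(u),x_i(t))<2r$ for some $t$. Put $w_i=\rho_0(A_i)$, and let $E$ be the complement of $\bigcup_iA_i$.

**Lemma 2.** *Under (H1)–(H4), the following hold.*

1. *For all $t$ and $g$, $d_G(x_i(t),p_i)\le\varepsilon+\eta$ and $\rho_t(B(gx_i(t),2\delta))\ge q$.*
2. *The sets $A_i\supset N_i(r)$ are disjoint, and $d_G(X_t(u),x_i(t))\to0$ for $u\in A_i$. For $u\in E$, $d(X_t(u))>r$ for all $t$.*
3. *If $\rho_0(E)=0$, then $\rho_t$ converges weakly to $\sum_iw_i\mathcal O(b_i)$, where $Gb_i=\lim Gx_i(t)$.*

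*Proof.* Derivatives of distances are upper right derivatives. By (3), (4) and (H2), aligned points of $N_i(3r)$ satisfy

$$(z-z')\cdot(v(z)-v(z'))\le-\tfrac12a\kappa|z-z'|^2.$$

Since $G$ maps trajectories to trajectories, the distance $d_G$ between two trajectories decays at rate at least $a\kappa/2$ while both lie in $N_i(3r)$.

Let $d_i=d_G(x_i,p_i)$, and consider the times before $d_i$ first reaches $r$. A trajectory with $d_G(X_t(u),x_i)<2r$ lies in $N_i(3r)$, so this distance decreases. By Markov's inequality, $\rho_0(N_i(\delta))\ge\pi_i/2$. This mass stays within $\delta$ of $Gx_i$. Averaging over $G$ gives $\rho_t(B(gx_i,2\delta))\ge q$, so $|m_{\rho_t}(x_i)-x_i|\le\eta$ by (5). By (H1),

$$d_i'\le-ad_i+a\varepsilon+\mu\,|m_{\rho_t}(x_i)-x_i|. \tag{7}$$

Thus $d_i\le\varepsilon+\eta<r$, and $d_i$ never reaches $r$. This proves part 1. Every point of $N_i(r)$ is then at $d_G$-distance less than $2r$ from $x_i(t)$, and part 2 follows.

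For part 3, note that $x(t)$ is admissible, because $X_t$ is an equivariant bijection. By part 2 and dominated convergence, $m_{\rho_t}-m_{\rho^{x(t)}}\to0$ locally uniformly. Let $J(t)=\max_id_G(x_i(t),x_i(t+T))$. Choose aligned representatives and use (H2) and (H4):

$$J'\le\Big(-a+\frac{a\kappa}2+\frac\mu4\Big)J+o(1)\le-\frac a4J+o(1).$$

The error tends to zero as $t\to\infty$, uniformly in $T\ge0$, and $J\le2r$. Hence the orbits $Gx_i(t)$ are Cauchy, and $\rho_t$ converges as stated. □

It remains to decide whether $E$ has positive mass. If it does, it is a ghost.

#### 3.2.3 Clusters and Parallel Hyperplanes

Let $G$ be trivial and $K\ge2$. Put

$$\Delta=\min_{i\ne j}|p_i-p_j|,\qquad L=\Delta^2/s,\qquad \Lambda=\log(2/\pi_{\min}).$$

Below, $C_0$ is a sufficiently large absolute constant.

**Lemma 3.** *If $L\ge C_0(n+\Lambda/\kappa)$, then (H1)–(H4) hold with $r=\Delta/12$, and*

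$$\limsup_{t\to\infty}|x_i(t)-p_i|\le\Delta e^{-L/100}.$$

*Proof.* For $z\in B(p_i,\Delta/4)$ we have $|z-p_j|^2-|z-p_i|^2\ge|p_j-p_i|^2/2$. If $\zeta$ is drawn from $P$ reweighted at $z$, then

$$\mathbb E|\zeta-p_i|^2\le e^\Lambda\Delta^2e^{-L/4}\le se^{-L/8}.$$

This gives (H1) with $\varepsilon=\sqrt s\,e^{-L/16}$. It gives (H2) by (4), since $e^{-L/8}\le\kappa/2$. With $\delta^2=2n\sigma^2$ we have $q=e^{-\Lambda}$ and $\eta^2\le10\Delta^2/C_0$, which gives (H3).

For (H4), move $x$ along the segment to $x'$ and put $\xi=x'-x$. We have $\beta_i=\mathbb EY$, where $Y=x_j-x_i$ with probability proportional to $w_je^{-|Y|^2/2\lambda s}$. Differentiating gives

$$\dot\beta_i=\mathbb E\dot Y-\frac1{\lambda s}\operatorname{Cov}(Y,\,Y\cdot\dot Y). \tag{8}$$

For $j=i$, both $Y$ and $\dot Y$ vanish. Otherwise $|Y|\ge\Delta/2$ and $|\dot Y|\le2\|\xi\|$. Therefore

$$|\dot\beta_i|\le\|\xi\|\,e^\Lambda\max_{\tau\ge L/4}(2+4\tau)e^{-\tau/2}\le\|\xi\|/4.$$

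By Lemma 2, the mass $w_i\ge e^{-\Lambda}$ from $A_i$ concentrates at $x_i(t)$. All other mass stays at distance at least $2r$ from $x_i(t)$. Thus

$$\limsup_{t\to\infty}|m_{\rho_t}(x_i)-x_i|\le2re^{\Lambda-L/72},$$

and (7) gives the last claim. □

**Theorem 2.** *Let $\mu<a\lambda$ and*

$$\Delta^2\ge C_0\,s\,\frac{\kappa n+\log(2/\pi_{\min})}{\gamma}. \tag{9}$$

*Then $\rho_t$ converges weakly to a measure with exactly $K$ support points $b_i$, and $|b_i-p_i|\le\gamma\Delta/100$.*

*Proof.* Since $\gamma\le\kappa$, Lemma 3 applies. Also $e^{-L/100}\le\gamma/100$. By Lemmas 2 and 3, for large $t$ each ball $B(p_i,\gamma\Delta/48)$ has mass at least $\pi_{\min}/4$. With these values of $\delta$ and $q$, inequality (9) gives $d_*\le\Delta/12=r$ in Theorem 1. Hence $E$ is null, and Lemma 2 completes the proof. □

#### 3.2.4 Curved Manifolds

Now let $G$ be arbitrary. We fix $P,a,\lambda,\mu$ and let $s\to0$. Equivalently, we fix the noise and the algorithm and enlarge the data.

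**Lemma 4.** *There is an $r>0$ such that (H1)–(H4) hold for all small $s$, with $\varepsilon,\delta,\eta\to0$. If $\rho_0(E)=0$, each limit orbit $Gb_i$ is diffeomorphic to $M_i$, and $d_G(b_i,p_i)=O(s)$.*

*Proof.* The constants below do not depend on $r$ or $s$. The set $M$ is a finite disjoint union of compact smooth submanifolds. For $y,\zeta\in M$, the component of $\zeta-y$ normal to $M$ at $y$ therefore satisfies

$$|(\zeta-y)^\perp|\le C|\zeta-y|^2. \tag{10}$$

Also, $P(B(y,\tau))$ is comparable to $\tau^{\dim M_i}$ for $y\in M_i$ and $\tau\le1$. Reweight $P$ by $e^{-\varphi(\zeta)/s}$, where $\varphi$ is comparable to $|\zeta-y|^2$. Summing over shells of width $\sqrt s$ gives

$$\mathbb E|\zeta-y|^k=O(s^{k/2})\qquad(1\le k\le4). \tag{11}$$

The same holds with weights $w_i\ge\pi_i/2$ in place of $\pi_i$.

*Condition (H1).* Let $r$ be small, $z\in N_i(6r)$, and $y$ a nearest point of $M_i$. By (10), $|z-\zeta|^2-|z-y|^2$ lies between $\frac12|\zeta-y|^2$ and $\frac32|\zeta-y|^2$. So $y$ is unique, and (11) gives $\varepsilon=O(\sqrt s)$.

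*Condition (H2).* Let $\theta$ be the unit vector along $z-z'$, and let $A$ belong to the Lie algebra of $G$. Alignment gives $\theta\cdot Az'=0$. Since $A$ is skew-symmetric, $\theta\cdot A\bar z=0$ for every $\bar z$ on the segment $[z,z']\subset N_i(6r)$.

Every unit tangent vector at $y=\Pi(\bar z)$ equals $Ay$ for some $A$ with $\|A\|\le C$. So the tangential part of $\theta$ at $y$ has length at most $Cr$. By (10) and (11),

$$\theta^T\Sigma_P(\bar z)\theta\le\mathbb E(\theta\cdot(\zeta-y))^2\le C(r^2s+s^2).$$

This is at most $\kappa s/2$ for small $r$ and $s$. Integrating (4) along the segment gives (H2).

*Condition (H3).* Take $\delta=s^{1/4}$. Then $q\ge c\,\delta^{\dim G}$, so $\eta\to0$.

*Condition (H4).* Let $W_j$ be the subspace fixed by the stabilizer of $p_j$. For $\xi\in\prod_jW_j$, define $\psi_\xi:M\to\mathbb R^n$ by $\psi_\xi(gp_j)=g\xi_j$. This map is smooth and depends linearly on $\xi$. Its $C^2$ norm and its Euclidean Lipschitz constant are thus at most $C\|\xi\|$.

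The map $\psi_p$ is the inclusion. For $\|x-p\|\le3r$ and small $r$, it follows that $\psi_x$ is an embedding that changes distances by at most a factor of two. Its image satisfies (10) with a uniform constant. In particular, a point within $2r$ of one of its orbits has a unique nearest point on that orbit.

Given admissible $x$, apply an element of $G$ to each $x_j$ so that $\Pi(x_j)=p_j$. The stabilizer of $x_j$ is then contained in that of $p_j$. These compact Lie groups are conjugate, so they are equal, and $x_j\in W_j$. The preceding paragraph therefore covers every admissible orbit.

Apply the same group elements to the aligned points $x'_j$. This does not affect (H4). Now $x'_j$ is the unique nearest point to $x_j$ on its orbit, so $x'_j\in W_j$. Also $\|x'-p\|\le3r$. Formula (8) holds along the segment from $x$ to $x'$, with $\xi=x'-x$ and

$$Y=\psi_x(\zeta)-\psi_x(p_i),\qquad \dot Y=\psi_\xi(\zeta)-\psi_\xi(p_i).$$

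Here $|Y|$ is comparable to $|\zeta-p_i|$, and $|\dot Y|\le C\|\xi\||\zeta-p_i|$. By (11), $|\dot\beta_i|\le C\sqrt s\,\|\xi\|$, which proves (H4).

*The limit.* Choose $b_i$ with $\Pi(b_i)=p_i$. It is a limit of the representatives in $W_i$ chosen above, so $Gb_i=\psi_b(M_i)$ is diffeomorphic to $M_i$.

If $b_i\ne p_i$, let $\theta$ be the unit vector along $b_i-p_i$. The distance $d_i(t)$ converges, and its derivative converges to $\theta\cdot v[\rho^b](b_i)$. This number must be zero, that is,

$$a|b_i-p_i|=a\,\theta\cdot(m_P(b_i)-p_i)-\mu\,\theta\cdot\beta_i(b).$$

By alignment, $\theta$ is normal to $M_i$ at $p_i$ and to $Gb_i$ at $b_i$. Both terms on the right are $O(s)$ by (10) and (11). □

**Theorem 3.** *Fix homogeneous data and $a,\lambda,\mu$ with $\mu<a\lambda$. For all small $s$, the output $\rho_t$ converges weakly to $\sum_iw_i\mathcal O(b_i)$ as $t\to\infty$. Each $Gb_i$ is diffeomorphic to $M_i$ and at Hausdorff distance $O(s)$ from it, and $w_i\to\pi_i$ as $s\to0$.*

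*Proof.* By Lemmas 2 and 4, every ball of radius $\varepsilon+\eta+2\delta$ centered on $M$ has mass at least $q$ at all times. This radius and $s\log(1/q)$ tend to zero with $s$. So $d_*<r$ in Theorem 1, and $E$ is null. Lemmas 2 and 4 describe the limit. Finally, $w_i\ge\rho_0(N_i(r))\to\pi_i$ and $\sum_iw_i=1$. □

## 4 Results

We now show how far these guarantees can be improved. Every lower bound uses one observation.

**Lemma 5.** *Suppose that $\rho_t\to\rho$ weakly, and that $v[\rho]$ points strictly inward on the boundary of a closed ball $U$. Then $\rho(U)>0$.*

*Proof.* From some time $T$ on, $v[\rho_t]$ also points inward. Hence $\rho_t(U)\ge\rho_T(U)$ for $t\ge T$, and $\rho_T(U)>0$ by Lemma 1. Since $U$ is closed, $\rho(U)\ge\limsup_t\rho_t(U)$. □

Suppose, for instance, that $P$ and $\rho$ have mean zero and that each lies on a sphere around the origin. Reweighting at the origin changes neither measure. Thus $v[\rho](0)=0$ and

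$$\nabla v[\rho](0)=\frac1s\Big(a\operatorname{Cov}P-\frac\mu\lambda\operatorname{Cov}\rho\Big)-a\kappa I. \tag{12}$$

If this matrix is negative definite, a small ball around the origin shows that $\rho$ cannot be the limit.

### 4.1 Different Repulsion Strengths

**Theorem 4.** *Let $P$ be uniform on a single orbit $M$ that is not a point. Fix $a,\lambda,\mu$ with $a\lambda<\mu<a$. There is an $r>0$ such that, for all small $s$, a set of trajectories of positive mass stays at distance greater than $r$ from $M$ for all time. For finite $M$, this also holds when $\mu=a\lambda<a$.*

*If $M$ is a sphere of dimension $n-1$, these trajectories stay within $o(1)$ of its center as $s\to0$.*

*Proof.* The mean of $P$ is fixed by $G$, so we may move it to the origin. The flow is a product over the span of $M$ and its complement, so we may assume that $M$ spans $\mathbb R^n$. Then $\operatorname{Cov}P\succ0$. A vector fixed by $G$ has constant inner product with the points of $M$, and this constant is zero. So $G$ fixes no nonzero vector, and every orbit has mean zero.

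Suppose that $\rho_0(E)=0$. By Lemmas 2 and 4, $\rho_t\to\rho=\mathcal O(b)$ with $\operatorname{Cov}\rho=\operatorname{Cov}P+O(s)$. The matrix (12) equals

$$s^{-1}(a-\mu/\lambda)\operatorname{Cov}P+O(1).$$

It is negative definite for small $s$, contradicting Lemma 5. Hence $\rho_0(E)>0$.

For finite $M$ and $\mu=a\lambda$, apply Lemma 3 instead. The limit is still a single orbit by symmetry, and $\operatorname{Cov}\rho-\operatorname{Cov}P$ is exponentially small in $1/s$. Then (12) equals $-a\kappa I+o(1)$, which gives the same contradiction.

Finally, let $M$ be the sphere of radius $R$, and fix $0<\tau<R$. The radial component of $m_P(z)$ is at most $R$ and increases with $|z|$ by (4). At $|z|=\tau$ it tends to $R$ as $s\to0$. By Lemma 2 and (5), $|m_{\rho_t}(z)-z|\le d(z)+\varepsilon+2\eta$. Wherever $|z|\ge\tau$ and $d(z)\ge r$, the distance to $M$ therefore decreases at speed at least $(a-\mu)r-o(1)$. Inside the sphere this motion increases $|z|$. So any trajectory that ever has $|z|\ge\tau$ comes within $r$ of $M$. □

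Take two equally weighted parallel hyperplanes, $\ell=h$ and $0<\mu<a$. By Theorems 2 and 4, SAF converges to two sheets at all large separations **if and only if $\mu<a^2$**. Otherwise a third layer remains halfway between them.

The theorems also identify a remedy. With $\ell^2=\sigma^2+h^2$ we have $\lambda=1$, and Theorems 2 and 3 cover the whole range (1). By Theorem 4, every smaller $\ell$ loses part of that range.

### 4.2 Different Dimensionalities

The term $\kappa ns/\gamma$ in (9) grows with the dimension and, for $\lambda<1$, diverges at the threshold. Both effects are necessary.

**Theorem 5.** *Let $\mu<a\lambda$, and let $P$ be uniform on the $n+1$ vertices of a regular simplex in $\mathbb R^n$ with edge length $\Delta$. If $\Delta^2<\kappa ns/\gamma$, the conclusion of Theorem 2 fails.*

*Proof.* Center the simplex at the origin. Its circumradius $R$ satisfies $\Delta^2/4\le R^2\le\Delta^2/2$. Suppose that the conclusion holds. The limit $\rho$ has the symmetries of the simplex, which act irreducibly on $\mathbb R^n$ and transitively on its atoms. So $\rho$ has mean zero, lies on a sphere of radius $b\ge R(1-\gamma/50)$, and has covariance $b^2I/n$. The matrix (12) is

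$$a\Big(\frac{R^2-(1-\gamma)b^2}{ns}-\kappa\Big)I.$$

Since $R^2-(1-\gamma)b^2\le2\gamma R^2\le\gamma\Delta^2$, it is negative definite. This contradicts Lemma 5. □

Dimension also affects the mass of a ghost. For a sphere, the ghost starts near the center, so its mass is exponentially small in $1/s$. In high dimensions, ghosts can hold almost everything.

To see this, take parameters for which the equally weighted points $\pm1$ have a ghost of mass $g>0$ confined to $(-\frac12,\frac12)$. For uniform data on $\{\pm1\}^n$, the flow acts on each coordinate separately. A fraction at least $1-(1-g)^n$ of the output keeps some coordinate in $(-\frac12,\frac12)$ forever, and this fraction tends to one. For $\mu<a\lambda$ and small $s$, the same product argument gives convergence to exactly $2^n$ points for every $n$.

### 4.3 Different Cluster Configurations

Ghosts do not require symmetry.

**Theorem 6.** *Fix $a$ and $\lambda<1$, any $K\ge2$ distinct centers, and any positive weights. There is a $\mu_0<a$ with the following property. For each $\mu\in(\mu_0,a)$ and all small $s$, a set of trajectories of positive mass stays at distance greater than $\Delta/12$ from all centers.*

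*Proof.* By the product structure, we may assume that the centers affinely span $\mathbb R^n$. Their Voronoi diagram then has a vertex, which is a point whose nearest centers $\{p_i\}_{i\in I}$ affinely span $\mathbb R^n$. Move this vertex to the origin and put

$$\bar m(y)=\nabla\log\sum_{i\in I}\pi_ie^{p_i\cdot y}.$$

The matrix $S=\nabla\bar m(0)$ is positive definite, and

$$y\cdot\big(\bar m(y)-\bar m(y/\lambda)\big)=-(1/\lambda-1)\,y^TSy+O(|y|^3).$$

Choose $\tau>0$ so that this is negative on $|y|=\tau$. Then choose $\mu_0<a$ so that $a\bar m(y)-\mu\bar m(y/\lambda)$ points strictly inward on that sphere for all $\mu\in(\mu_0,a)$.

Fix such a $\mu$, and suppose that $\rho_0(E)=0$ along a sequence $s\to0$. By Lemmas 2 and 3, $\rho_t$ converges to a measure $\rho$ with atoms $b_i$ of weights $w_i$. Here $w_i\to\pi_i$ and $|b_i-p_i|=o(s)$.

At $z=sy$, the reweighted masses of $p_i$ and $b_i$ are proportional to

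$$\pi_ie^{p_i\cdot y-|p_i|^2/2s}\qquad\text{and}\qquad w_ie^{b_i\cdot y/\lambda-|b_i|^2/2\lambda s},$$

respectively. Only the indices in $I$ survive as $s\to0$. Hence $v[\rho](sy)\to a\bar m(y)-\mu\bar m(y/\lambda)$, uniformly on $|y|=\tau$. For small $s$, the field $v[\rho]$ points into $B(0,s\tau)$, which contains no $b_i$. This contradicts Lemma 5. □

### 4.4 Moderate Separation

The failure of (1) does not require an extreme separation. Take $\sigma=h=\ell=1$, equally weighted sheets at $\pm2$, and $\mu=0.45$. Condition (1) holds, since $a=1/2$.

Suppose that the output converged to two distinct sheets. By symmetry they would lie at $\pm b$ with equal weights, and the limiting field would be

$$v(z)=\tanh z-0.05z-0.45\,b\tanh(bz).$$

Passing to the limit in the continuity equation gives $v(b)=0$. Hence $\tanh b\le b/2$, which forces $b>1.9$. But then $v'(0)=0.95-0.45b^2<0$, contradicting Lemma 5.

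## 5 Conclusions

For well-separated clusters, and for homogeneous manifolds at small noise and bandwidth, the Gaussian SAF flow removes all noise when

$$\mu<\frac{h^2\ell^2}{(\sigma^2+h^2)^2},\qquad \ell^2\le\sigma^2+h^2.$$

For $\ell^2<\sigma^2+h^2$, a single pair of clusters or a single sphere shows that this bound on $\mu$ cannot be raised. With equal bandwidths, it is the square of the hyperplane bound. The choice $\ell^2=\sigma^2+h^2$ makes the two bounds agree.

Three questions remain. On manifolds without symmetry, Theorem 1 assumes that the output keeps covering the data, and we have not proved that it does. We show that ghosts have positive mass, but we do not determine that mass. Finally, our theorems do not cover finite samples, unit time steps, or the median and anisotropic repulsions of [1]. In particular, a unit step may jump over a narrow trap.
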